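# When Projection Preserves the Stability of Pseudogradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kvaternik showed that semiglobally, practically, strictly pseudogradient (SPSP) search directions yield semiglobal, practical, asymptotic stability (SPAS) in two situations: there is no constraint, or the constraint is convex and the Lyapunov function is a squared distance. Which feasible sets can be paired with a general Lyapunov function was left open. We solve this problem, and we compute the smallest sublevel set to which all SPSP methods are practically attracted. The formula holds on every closed feasible set if the Lyapunov function is $C^1$, convex, or more generally lower-$C^1$. It also holds in two further nonsmooth regimes. Three counterexamples show that it fails under every other combination of the regularity classes considered.

*Keywords:* projected iterations, pseudogradients, practical stability, nonconvex constraints, nonsmooth Lyapunov functions

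## 1. Introduction

This paper concerns projected iterations
$$y^+\in \mathbf P_\Xi[y-\alpha s],\qquad s\in\Psi(y).\tag{1}$$
Here $\alpha>0$ is a gain, $\Psi(y)$ is a set of search directions, and $\mathbf P_\Xi[z]$ is the set of points of a closed set $\Xi\subseteq\mathbb R^n$ nearest to $z$.

Building on Polyak's pseudogradients [3], Kvaternik [1] calls $\Psi$ SPSP if, roughly, $\nabla V(y)^Ts>0$ outside an $\epsilon$-neighborhood of the zero set $\mathcal A$ of a Lyapunov function $V$. The main result there (Theorems 4.1–4.3) is that $\mathcal A$ is then SPAS, under any of three hypotheses that each make $\Psi$ locally bounded. It requires either that $\Xi=\mathbb R^n$ and $\nabla V$ be locally Lipschitz, or that $\Xi$ and $\mathcal A$ be convex and $V$ be half the squared distance to $\mathcal A$. The restriction comes from the inequality
$$V(y^+)-V(y)\le-\alpha\nabla V(y)^Ts+w\alpha^2\|s\|^2.\tag{2}$$
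Footnote 1 of [1] poses the problem of finding more general feasible sets on which such an inequality holds for a general $V$.

Our first contribution answers that question. Inequality (2) holds exactly when $\Xi$ is forward invariant under the negative gradient flow of $V$, whether or not $\Xi$ is convex (Proposition 4.1).

The second and main contribution is an exact stability theorem that needs neither (2) nor differentiability. Call $y\in\Xi$ a *trap* if some inward normal at $y$ is a pseudogradient direction. Let $\ell^*$ be the supremum of $V$ over the traps and the feasible points within distance $\epsilon$ of $\mathcal A$. Theorem 4.3 shows that, for any $\delta>0$ and any bounded set of initial points, every SPSP method with small enough gain satisfies
$$V(y_t)\le\max\{\ell^*,\,V(y_0)-c\alpha t\}+\delta$$
for some $c>0$. It also shows that no smaller level has this property. The estimate tolerates variable gains and small errors. It holds under any one of the following conditions (see Definition 2.3):

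- **(R1)** $V$ is lower-$C^1$, and $\Xi$ is any closed set.
- **(R2)** $V$ is path-differentiable, and $\Xi$ is Clarke regular.
- **(R3)** $V$ and $\Xi$ are path-differentiable, and $\Psi$ is single-valued and continuous.

The three theorems of [1] are trap-free cases of (R1). As corollaries, we identify the feasible sets that work for all convex Lyapunov functions, and the exact condition number that a projected weighted gradient method tolerates.

Third, §5 shows that this list of conditions is complete for these regularity classes. In the table, "holds" means for all locally bounded $\Psi$, and "fails" means even for continuous single-valued $\Psi$.

| | $\Xi$ Clarke regular | $\Xi$ path-differentiable | $\Xi$ closed |
|---|---|---|---|
| $V$ lower-$C^1$ | holds | holds | holds |
| $V$ path-differentiable | holds | true for continuous $\Psi$, false in general | fails |
| $V$ locally Lipschitz | fails | fails | fails |

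Deducing the stability of a small-gain iteration from a differential inclusion is a standard technique [4, 5]. For unconstrained iterations with nonsmooth Lyapunov functions, the closest result is that of Josz [6]. On nonconvex sets, projected iterations and flows are usually studied through the convexified normal cone [7, 8, 9], and for smooth $V$ that approach could also give our upper bound when there are no traps. For nonsmooth $V$, the convexified inclusion can have spurious equilibria even though the iteration is stable (Remark 5.1). To remove the convexification under (R3), we adapt the argument of Rossi and Savaré [10], which rests on De Giorgi's variational interpolation. Related existence questions for definable data are treated in [11]. It is classical that a weighted gradient step can stall against a constraint [12]. For convex $V$ and $\Xi$, the link between flow invariance and the inequality $V\circ\mathbf P_\Xi\le V$ goes back to Brezis [13].

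**Notation and Preliminaries.** Norms are Euclidean, $d_S$ is the distance to $S$, $\bar B_r(S)=\{d_S\le r\}$, and $\operatorname{co}$ denotes the convex hull. We assume throughout that:

- $\Xi$ is closed;
- $V:\mathbb R^n\to\mathbb R$ is locally Lipschitz and nonnegative on $\Xi$;
- the sets $\Gamma_l=\{y\in\Xi:V(y)\le l\}$ are compact, and $\mathcal A=\Gamma_0$ is nonempty;
- $\Psi:\Xi\rightrightarrows\mathbb R^n$ has nonempty values and is bounded on bounded sets.

We write $\bar\Psi$ for the map whose graph is the closure of the graph of $\Psi$.

The following facts are standard [14, 15]. The Clarke subdifferential $\partial V$ is locally bounded and has closed graph. The function
$$V^\circ(y;d)=\limsup_{x\to y,\ t\downarrow0}\frac{V(x+td)-V(x)}t=\max_{g\in\partial V(y)}g^Td$$
is upper semicontinuous in $(y,d)$.

A vector $\nu$ is a *proximal normal* at $y\in\Xi$, written $\nu\in N^P(y)$, if $y\in\mathbf P_\Xi[y+t\nu]$ for some $t>0$. In that case $\mathbf P_\Xi[y+t'\nu]=\{y\}$ for $0\le t'<t$. Moreover, $\nu^Td\le0$ whenever $y+\theta d\in\Xi$ for all small $\theta>0$. The *limiting normal cone* $N$ is the graph closure of $N^P$.

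If $y\in\Xi$ and $p\in\mathbf P_\Xi[y+\alpha v]$, then $p$ is at least as close to $y+\alpha v$ as $y$ is. Hence
$$\frac{p-y}\alpha=v-\nu,\qquad \nu\in N^P(p),\qquad\|\nu\|\le\|v\|.\tag{3}$$

## 2. Pseudogradient Search Directions and Their Traps

We extend the SPSP property to nonsmooth $V$. We also allow a *margin*, meaning an upper semicontinuous function $m:\Xi\to\mathbb R_+$, which records how far the directions are from being tangent to the level sets. The setting of [1] is $m=0$.

**Definition 2.1 (SPSP search directions).** For $y\in\Xi$, let
$$K_m(y)=\{s\in\mathbb R^n: g^Ts>m(y)\|s\|\ \text{ for all }g\in\partial V(y)\}.$$
Given $\epsilon\ge0$, the map $\Psi$ is *$(\epsilon,m)$-SPSP* if $\bar\Psi(y)\subseteq K_m(y)$ for all $y\in\Xi\setminus\bar B_\epsilon(\mathcal A)$. ◊

**Remark 2.1.** Definition 2.1 of [1] asks that $\nabla V(y)^Ts\ge\phi(y)$ on bands around $\bar B_\epsilon(\mathcal A)$, with $\phi$ continuous and positive. For $V\in C^1$ this inequality passes to $\bar\Psi$, so it implies the $(\epsilon,0)$-SPSP property. Conversely, by compactness, the latter implies the former with any larger $\epsilon$.

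For nonsmooth $V$ we require the inequality for every subgradient, which is more than the unconstrained theory of [6] requires. Subgradient methods for convex objectives are covered, as in [1], by taking $V=\frac12d_{\mathcal A}^2$. ◊

**Definition 2.2 (Traps and the critical level).** A point $y\in\Xi$ is a *trap* if $-\nu\in K_m(y)$ for some $\nu\in N^P(y)$. The set of traps is denoted by $\mathcal T_m$. The *critical level* is
$$\ell^*=\sup\big\{V(y):y\in\mathcal T_m\cup(\Xi\cap\bar B_\epsilon(\mathcal A))\big\}\in[0,\infty].\qquad◊$$

Thus $y$ is not a trap precisely when
$$V^\circ(y;\nu)\ge-m(y)\|\nu\|\tag{4}$$
for all $\nu\in N^P(y)$.

**Remark 2.2.** By the proximal form of the viability theorem [14, Ch. 4, §2], $\mathcal T_0$ is empty if and only if, from each point of $\Xi$, some local solution of $\dot x\in-\partial V(x)$ remains in $\Xi$. When $\nabla V$ is locally Lipschitz, this is forward invariance of $\Xi$ under $\dot x=-\nabla V(x)$. ◊

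**Definition 2.3 (Regularity classes).**

1. $V$ is *lower-$C^1$* if, for each $\gamma>0$, every point has a neighborhood $O$ such that
$$V(z)\ge V(p)+g^T(z-p)-\gamma\|z-p\|\qquad\text{for all }p,z\in O,\ g\in\partial V(p).$$
2. $V$ is *path-differentiable* if, along every Lipschitz curve $x$ and at almost every time, $(V\circ x)'=g^T\dot x$ for all $g\in\partial V(x)$.
3. $\Xi$ is *Clarke regular* if every $\nu\in N(y)$ satisfies $\nu^T(x-y)\le o(\|x-y\|)$ as $x\to y$ in $\Xi$.
4. $\Xi$ is *path-differentiable* if every Lipschitz curve $x$ in $\Xi$ satisfies $\dot x\perp N(x)$ almost everywhere. ◊

**Remark 2.3.** Item 1 is a known characterization of the lower-$C^1$ class [17]. It includes $C^1$ functions, convex functions and their sums. Convex sets are Clarke regular, and on a Clarke regular set every cone $N(y)$ is convex [15, Ch. 6]. Comparing left and right derivatives along a curve shows that item 1 implies item 2, and that item 3 implies item 4. Locally Lipschitz semialgebraic functions and closed semialgebraic sets are path-differentiable [7, §§5–6]. The name for functions comes from [16]. ◊

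## 3. Examples Motivating Definition 2.2

In this section $m=0$.

**Example 3.1 (The two settings of [1]).** If $\Xi=\mathbb R^n$, there are no nonzero normals and hence no traps.

Suppose instead that $\Xi$ is convex and $V=\frac12d_{\mathcal A}^2$. For $\nu\in N^P(y)$, $a\in\mathcal A$ and $t>0$, we have $\nu^T(y-a)\ge0$, so $\|y+t\nu-a\|\ge\|y-a\|$. Thus $V(y+t\nu)\ge V(y)$, and again there are no traps. This argument does not need $\mathcal A$ to be convex. ◊

**Example 3.2 (Sparsity constraints).** Let $\Xi$ be the set of vectors with at most $k$ nonzero entries, and let $V$ be a norm that is even in each coordinate. A proximal normal $\nu$ at $y$ vanishes on the support of $y$. Therefore $t\mapsto V(y+t\nu)$ is even and convex, and there are no traps. ◊

**Example 3.3 (A quadratic on a half-space).** Let $V(x)=\frac12x^TQx$ with $Q$ symmetric positive definite, and let $\Xi=\{x:a^Tx\le1\}$ with $a\ne0$. The traps are the boundary points at which $a^TQx<0$. If $a$ is an eigenvector of $Q$, there are none. Otherwise they form an unbounded set and $\ell^*=\infty$. By Theorem 4.3(b), the conclusion of [1] is then false for some smooth SPSP field. ◊

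## 4. Traps Determine the SPAS Level

SPAS *at level $\ell$* is defined in Appendix A. The definition refers to the perturbed iteration
$$y_{t+1}\in\mathbf P_\Xi[y_t-\alpha_t(s_t+\eta_t)],\qquad s_t\in\Psi(y_t).\tag{5}$$
A finite or infinite solution of (5) in $\Xi$ is called an *$\bar\alpha$-trajectory* if $0<\alpha_t\le\bar\alpha$ and $\|\eta_t\|\le\bar\alpha$ for all $t$. Its elapsed time after $t$ steps is $\tau_t=\sum_{i<t}\alpha_i$.

We first settle the one-step inequality (2). We then prove a multistep substitute that is available in all three regimes.

**Proposition 4.1 (The one-step inequality).** *Suppose that $V$ has a locally Lipschitz gradient. The following are equivalent.*

*(i) For every compact $\Omega\subseteq\Xi$ and every $r>0$, there is a $w$ such that*
$$V(p)-V(y)\le\nabla V(y)^Tv+w\|v\|^2\qquad\text{for }y\in\Omega,\ \|v\|\le r,\ p\in\mathbf P_\Xi[y+v].$$

*(ii) $\nabla V(y)^T\nu\ge0$ for all $y\in\Xi$ and $\nu\in N^P(y)$; that is, $\mathcal T_0=\emptyset$.*

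*In (i) one may take $w=L$, a Lipschitz constant of $\nabla V$ on $\bar B_{2r}(\Omega)$. No smaller multiple of $L$ works in general. If $V$ is convex, one may take $w=L/2$.*

*Proof.* Assume (i), and take $v=t\nu$ with $t>0$ small. Then $p=y$, so $0\le t\nabla V(y)^T\nu+wt^2\|\nu\|^2$. Dividing by $t$ and letting $t\downarrow0$ gives (ii).

Assume (ii), and put $z=y+v$. By (3), $z-p\in N^P(p)$ and $\|z-p\|\le\|v\|$. Hence
$$V(p)\le V(z)-\nabla V(p)^T(z-p)+\tfrac L2\|z-p\|^2\le V(z)+\tfrac L2\|v\|^2.$$
For convex $V$ the quadratic term can be omitted. Adding $V(z)\le V(y)+\nabla V(y)^Tv+\frac L2\|v\|^2$ gives (i).

For sharpness, let $\Xi$ be the union of the axes in $\mathbb R^2$, and let $V(x)=\frac12x_1^2+q(x_2)$. Here $q(t)=1-t^2/2$ for $|t|\le1$, and $q(t)=(|t|-2)^2/2$ otherwise. Then (ii) holds and $L=1$. The choice $y=(0,1)$, $v=(1,0)$, $p=(1,0)$ forces $w\ge1$. □

**Lemma 4.2 (Decrease over short time intervals).** *Let $\Psi$ be $(\epsilon,m)$-SPSP, and assume one of (R1)–(R3). Let $Q=\{y\in\Xi:l_1\le V(y)\le l_2\}$, where $\ell^*<l_1<l_2<\infty$. There is a $c>0$ with the following property. For each $h>0$ there is an $\bar\alpha>0$ such that*
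$$V(y_k)\le V(y_0)-c\tau_k$$
*for every $\bar\alpha$-trajectory with $y_0,\dots,y_{k-1}\in Q$ and $\tau_k\in[h,2h]$.*

*Proof.* The set $Q$ is compact and misses $\bar B_\epsilon(\mathcal A)$. The triples $(y,g,s)$ with $y\in Q$, $g\in\partial V(y)$ and $s\in\bar\Psi(y)$ form a compact set. On this set, $g^Ts-m(y)\|s\|$ is positive and lower semicontinuous. Hence there is a $c>0$ such that all these triples satisfy
$$g^Ts\ge m(y)\|s\|+2c.\tag{6}$$

The set $\{y\in\Xi:V(y)>\ell^*\}$ is open in $\Xi$ and contains no traps. Since $V^\circ(y;\nu)+m(y)\|\nu\|$ is upper semicontinuous, (4) holds on this set for all *limiting* normals $\nu\in N(y)$.

*Case (R1).* We claim that, for small $\bar\alpha$, each step from $Q$ lowers $V$ by at least $c\alpha_t$. Suppose not. Then there are violating steps
$$p_j\in\mathbf P_\Xi[z_j],\qquad z_j=y_j-\alpha_j(s_j+\eta_j),$$
with $\alpha_j\to0$, $\eta_j\to0$, $y_j\to y\in Q$ and $s_j\to s\in\bar\Psi(y)$. By (6),
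$$\limsup_j\frac{V(z_j)-V(y_j)}{\alpha_j}\le V^\circ(y;-s)\le-m(y)\|s\|-2c.$$

By (3), $p_j\to y$, $z_j-p_j\in N^P(p_j)$ and $\|z_j-p_j\|\le\alpha_j\|s_j+\eta_j\|$. For large $j$, (4) therefore provides $g_j\in\partial V(p_j)$ with $g_j^T(z_j-p_j)\ge-m(p_j)\|z_j-p_j\|$. The lower-$C^1$ inequality gives
$$V(p_j)-V(z_j)\le\big(m(p_j)+o(1)\big)\|z_j-p_j\|.$$
Since $m$ is upper semicontinuous, $\limsup_j(V(p_j)-V(z_j))/\alpha_j\le m(y)\|s\|$. Adding the two bounds gives $\limsup_j(V(p_j)-V(y_j))/\alpha_j\le-2c$, a contradiction.

*Cases (R2) and (R3).* Suppose that, for some $h$, the conclusion fails for $\bar\alpha=1/j$ and every $j$. Lemma B.1 then yields a time $T\in[h,2h]$ and a Lipschitz curve $x$ in $Q$ with
$$V(x(T))-V(x(0))\ge-cT.\tag{7}$$
At almost every time in $[0,T]$, that lemma also gives a representation
$$\dot x=-\sum_i\lambda_is_i-\nu,\qquad s_i\in\bar\Psi(x),\quad\nu\in N(x),\quad\|\nu\|\le\sum_i\lambda_i\|s_i\|,$$
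with finitely many convex weights $\lambda_i$. Under (R2) this follows from Lemma B.1(a) and the convexity of $N(x)$. Under (R3) it follows from Lemma B.1(b), with a single term.

By (4), some $g\in\partial V(x)$ satisfies $g^T\nu\ge-m(x)\|\nu\|$. Path-differentiability of $V$ and (6) now give, almost everywhere,
$$(V\circ x)'=g^T\dot x\le-m(x)\sum_i\lambda_i\|s_i\|-2c+m(x)\|\nu\|\le-2c.$$
This contradicts (7). □

### 4.1. The Exact Level

**Theorem 4.3.** *Fix $\epsilon\ge0$ and a margin $m$, and let $\ell^*$ be the critical level.*

*(a) If $\ell^*<\infty$, $\Psi$ is $(\epsilon,m)$-SPSP, and one of (R1)–(R3) holds, then (1) is SPAS at level $\ell^*$.*

*(b) Suppose that at least one $(\epsilon,m)$-SPSP map exists. For each $0\le\ell<\ell^*$, there are an $(\epsilon,m)$-SPSP field $s\in C^\infty[\mathbb R^n,\mathbb R^n]$ and a point $y\in\Xi$ such that*
$$V(y)>\ell,\qquad\mathbf P_\Xi[y-\alpha s(y)]=\{y\}\quad\text{for all }\alpha\in(0,1].$$
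*This method is not SPAS at level $\ell$. If $\ell^*=\infty$, a single such field has an unbounded set of these fixed points.*

*Proof of (a).* Fix $\Lambda>\ell^*$ and $\delta>0$. Let
$$Q=\{y\in\Xi:\ell^*+\delta/2\le V(y)\le\Lambda+\delta\},$$
and take $c$ from Lemma 4.2. By (3) and the standing assumptions, there is an $M$ such that any step of (5) from $\Gamma_{\Lambda+\delta}$, with $\alpha_t\le1$ and $\|\eta_t\|\le1$, changes $V$ by at most $M\alpha_t$. Put $h=\delta/(4M+2c)$, and take $\bar\alpha\le\min\{1,h\}$ from Lemma 4.2.

Consider an $\bar\alpha$-trajectory with $y_0\in\Gamma_\Lambda$. We prove by induction that
$$V(y_t)\le\max\{\ell^*,V(y_0)-c\tau_t\}+\delta.\tag{8}$$
The case $t=0$ is clear. Suppose that (8) holds at all indices below $t$, so that $y_0,\dots,y_{t-1}\in\Gamma_{\Lambda+\delta}$. Let $i\le t$ be the least index such that $y_i,\dots,y_{t-1}\in Q$; this list is empty if $i=t$.

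Since the gains are at most $h$, the steps from $i$ to $t$ split into blocks of duration in $[h,2h]$ and a remainder of duration less than $h$. Apply Lemma 4.2 to the blocks and the bound $M$ to the remainder. This gives
$$V(y_t)\le V(y_i)-c(\tau_t-\tau_i)+(M+c)h.$$
If $i=0$, then (8) follows. If $i>0$, then $y_{i-1}\in\Gamma_{\Lambda+\delta}\setminus Q$, so $V(y_i)\le\ell^*+\delta/2+Mh$. Therefore
$$V(y_t)\le\ell^*+\delta/2+(2M+c)h=\ell^*+\delta,$$
and (8) holds again.

*Proof of (b).* Let $U=\Xi\setminus\bar B_\epsilon(\mathcal A)$. Let $Z\subseteq\mathcal T_m\cap U$ be any set, possibly empty, with finitely many points in each bounded set. We construct a smooth SPSP field that fixes every point of $Z\cup(\Xi\cap\bar B_\epsilon(\mathcal A))$.

For each $y\in U$ choose $s_y\in K_m(y)$, which is possible by hypothesis. For $y\in Z$, choose it so that $-s_y\in N^P(y)$. The condition $s_y\in K_m(x)$ is equivalent to $V^\circ(x;-s_y)+m(x)\|s_y\|<0$, so it is open in $x\in\Xi$. It therefore holds on $\Xi\cap O_y$, for some open ball $O_y$ centered at $y$ that misses both $\bar B_\epsilon(\mathcal A)$ and $Z\setminus\{y\}$.

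Cover $U$ by countably many of these balls $O_{y_i}$, with distinct centers. Each point of $Z$ is one of the centers and lies in no other ball. Choose smooth functions $\psi_i\ge0$ that are positive exactly on $O_{y_i}$. Scale them down so that:

- $\psi_is_{y_i}$ has $C^i$ norm at most $2^{-i}$;
- if $y_i\in Z$, then $\mathbf P_\Xi[y_i-\alpha\psi_i(y_i)s_{y_i}]=\{y_i\}$ for all $\alpha\in(0,1]$.

The field $s=\sum_i\psi_is_{y_i}$ is smooth, vanishes on $\bar B_\epsilon(\mathcal A)$, and fixes each point of $Z$. For $x\in U$ and $g\in\partial V(x)$,
$$g^Ts(x)>m(x)\sum_i\psi_i(x)\|s_{y_i}\|\ge m(x)\|s(x)\|,$$
so $s$ is $(\epsilon,m)$-SPSP.

If $\ell<\ell^*$, a set $Z$ with at most one point yields a fixed point $y$ with $V(y)>\ell$. The constant trajectory at $y$ violates Definition A.1 for any $\delta<V(y)-\ell$. If $\ell^*=\infty$, take for $Z$ a sequence of traps tending to infinity. □

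**Remark 4.1.** The growth condition $\|s\|^2\le\beta\nabla V(y)^Ts$ of [1] implies $\|s\|\le\beta\|\nabla V(y)\|$. The other two hypotheses used there are local boundedness and local Lipschitz continuity. By Example 3.1 and Remarks 2.1 and A.1, part (a) therefore contains Theorems 4.1–4.3 of [1]. ◊

### 4.2. Admissible Feasible Sets and Weighted Gradients

Call $\Xi$ *admissible for $V$* if every $(0,0)$-SPSP method is SPAS at level $0$. Suppose that (R1) or (R2) holds and that such methods exist. Then Theorem 4.3 says that $\Xi$ is admissible if and only if $\mathcal T_0\subseteq\mathcal A$.

The problem in [1] can also be read as asking for sets that are admissible for a whole class of Lyapunov functions. The next result answers that version.

**Corollary 4.4.** *Let $\mathcal A\subseteq\Xi$ be a nonempty compact convex set.*

*(a) $\Xi$ is admissible for every convex $V:\mathbb R^n\to\mathbb R_+$ with zero set $\mathcal A$ if and only if the ray $y-\mathbb R_+\nu$ meets $\mathcal A$ for all $y\in\Xi\setminus\mathcal A$ and all nonzero $\nu\in N^P(y)$.*

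*(b) Let $n\ge2$, and let $\mathcal A$ lie in the interior of $\Xi$. Consider all radially unbounded $V\ge0$ with zero set $\mathcal A$ whose gradient is locally Lipschitz and nonzero off $\mathcal A$. Then $\Xi$ is admissible for all of them if and only if $\Xi=\mathbb R^n$.*

*Proof.* (a) These functions are lower-$C^1$. Their sublevel sets are compact, because they are convex with a compact set of minimizers. If $\nu=t(y-a)$ with $t>0$ and $a\in\mathcal A$, then $g^T\nu\ge tV(y)\ge0$ for all $g\in\partial V(y)$. So the ray condition excludes traps outside $\mathcal A$.

Suppose that the condition fails at $(y,\nu)$. Then $\nu$ lies outside the closed convex cone generated by $y-\mathcal A$. By separation, there is a $q$ with $q^T\nu<0\le q^T(y-a)$ for all $a\in\mathcal A$. After adding a small positive multiple of $y-\mathbf P_{\mathcal A}[y]$ to $q$, we also have $q^Ty>b:=\max_{a\in\mathcal A}q^Ta$. The function
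$$V(x)=\tfrac12d_{\mathcal A}(x)^2+k\max\{0,q^Tx-b\}^2$$
is convex and $C^1$, with zero set $\mathcal A$. For large $k$ it satisfies $\nabla V(y)^T\nu<0$, so $y$ is a trap. Since $\nabla V$ is itself SPSP, Theorem 4.3(b) applies.

(b) The set $\mathbb R^n$ has no traps. If $\Xi\ne\mathbb R^n$, projecting an exterior point gives a point $y\in\Xi\setminus\mathcal A$ with a nonzero $\nu\in N^P(y)$. Choose a skew-symmetric matrix $S$ such that $e^S\nu$ is a negative multiple of $y-\mathbf P_{\mathcal A}[y]$.

Let $\chi$ be a smooth cutoff that equals $1$ near $0$ and vanishes beyond $d_{\mathcal A}(y)/2$. The map
$$\Phi(x)=y+e^{\chi(\|x-y\|)S}(x-y)$$
is a diffeomorphism, and it is the identity outside a ball that misses $\mathcal A$. Thus $V=\frac12d_{\mathcal A}^2\circ\Phi$ belongs to the stated class. Moreover,
$$\nabla V(y)^T\nu=(y-\mathbf P_{\mathcal A}[y])^Te^S\nu<0,$$
so $y$ is a trap. □

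The margin makes Theorem 4.3 useful on sets that are not admissible. In the next result one may take $V=J-\min_\Xi J$ for an objective $J$, even if the minimizers lie on the boundary of $\Xi$.

**Corollary 4.5 (Weighted gradient methods).** *Let $\Xi$ be convex, $V\in C^1$ and $\kappa\ge1$. Put*
$$\Psi(y)=\{H\nabla V(y):H=H^T,\ I\preceq H\preceq\kappa I\},\qquad\mu(y)=\max_{\nu\in N(y),\ \|\nu\|\le1}\big(-\nabla V(y)^T\nu\big).$$
*Then (1) is SPAS at level $0$ if and only if*
$$\mu(y)<\frac{2\sqrt\kappa}{1+\kappa}\,\|\nabla V(y)\|\qquad\text{for all }y\in\Xi\setminus\mathcal A.\tag{9}$$

*Proof.* Write $g=\nabla V(y)$ and $H=\frac{\kappa+1}2I+G$, where $G$ is symmetric and $\|G\|\le\frac{\kappa-1}2$. Taking $G$ to be multiples of reflections shows that $\Psi(y)$ is the whole ball with center $\frac{\kappa+1}2g$ and radius $\frac{\kappa-1}2\|g\|$. That is,
$$\Psi(y)=\{s:(1+\kappa)g^Ts\ge\|s\|^2+\kappa\|g\|^2\}.\tag{10}$$
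In particular, $\Psi$ has closed graph, and its elements satisfy the Kantorovich bound $g^Ts\ge\frac{2\sqrt\kappa}{1+\kappa}\|g\|\|s\|$.

The function $\mu$ is a margin, since $N$ has closed graph. By its definition, $\mathcal T_\mu=\emptyset$. If (9) holds, then $g$ and $s$ are nonzero off $\mathcal A$, so $\Psi$ is $(0,\mu)$-SPSP. Theorem 4.3(a) then applies with $\ell^*=0$.

Suppose that (9) fails at $y$. If $g=0$, then $y$ is a fixed point. Otherwise, let $\nu$ be a unit normal attaining $\mu(y)$. By (10), $s=-\sqrt\kappa\|g\|\nu$ belongs to $\Psi(y)$. This direction fixes $y$ for every gain. □

## 5. Outside (R1)–(R3), Trap-Free Methods Can Diverge

**Theorem 5.1.** *In each of the following settings there is an example with $\mathcal A=\{0\}$, $V\ge\|\cdot\|/4$, $\mathcal T_0=\emptyset$, and a single-valued $(0,0)$-SPSP field $s$ for which (1) is not SPAS at any level.*

1. *$\Xi$ is a line, $s$ is constant, and $V$ is Lipschitz.*
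2. *$V$, $\Xi$ and $s$ are semialgebraic.*
3. *$V$ is semialgebraic, $s$ is continuous, and $\Xi$ is closed.*

These three settings account for all the negative entries of the table in §1.

*Proof.* **Setting 1.** We use the classical construction of a Lipschitz function from a set that splits every interval (see [18]). Let $E\subset\mathbb R_+$ be measurable, and such that both $E$ and its complement meet every subinterval of $\mathbb R_+$ in positive measure. We may arrange that $E$ fills at most one eighth of each interval $[2^k,2^{k+1}]$, $k\in\mathbb Z$. Then $E\cap[0,t]$ has measure at most $t/4$.

The function $\omega(t)=\int_0^{|t|}(1-2\cdot\mathbf 1_E)$ satisfies $\omega(t)\ge|t|/2$ and $\partial\omega\equiv[-1,1]$. Put
$$\Xi=\mathbb R\times\{0\},\qquad V(x)=\max\{\omega(x_1-x_2)-x_2,\ \|x\|/4\},\qquad s\equiv(-1,-1).$$
Near $\Xi\setminus\{0\}$ the first term of the maximum is the larger one. Hence, on that set,
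$$\partial V=\{(\theta,-1-\theta):|\theta|\le1\}.$$
This set contains $(-1,0)$, which is orthogonal to every normal. Also $0\in\partial V(0)$. So there are no traps. Every displayed subgradient satisfies $g^Ts=1$, so $s$ is SPSP. Yet the iteration is $x_1^+=x_1+\alpha$, which diverges.

**Common facts for settings 2 and 3.** In $\mathbb R^3$ we take $V=\max\{f,\|\cdot\|/4\}$, where $f$ is a minimum of two linear functions. By positive homogeneity, $g^Ty=V(y)$ for all $g\in\partial V(y)$. Hence $y\in K_0(y)$ for $y\ne0$.

Let $C$ be the closed cone $\{f\le\|\cdot\|/4\}$. Outside $C$ we have $V=f$ locally. We use two tests to exclude traps at $y\in\Xi$.

- **(T1)** If $y\in C$ and $\mathbb R_+y\subseteq\Xi$, then $y$ is not a trap. Indeed, each $\nu\in N^P(y)$ is orthogonal to $y$, so $V(y+t\nu)\ge\|y\|/4=V(y)$.
- **(T2)** If $y\notin C$ and $y-\mathbb R_+g\subseteq\Xi$ for some $g\in\partial f(y)$, then $y$ is not a trap. Indeed, $g^T\nu\ge0$ for each $\nu\in N^P(y)$.

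**Setting 2.** Let
$$\Xi=\{x\in\mathbb R^3:x_1,x_2\ge0,\ x_1x_2=0\},\qquad f(x)=x_3-\max\{6x_1,x_2\}.$$
The two pieces of $f$ have gradients $g_1=(-6,0,1)$ and $g_2=(0,-1,1)$. Test (T1) applies on $\Xi\cap C$. Elsewhere in $\Xi$, test (T2) applies with $g_1$ if $x_2=0$ and with $g_2$ if $x_1=0$. So there are no traps.

Let $G=\{x\in\Xi:x_3\ge10(x_1+x_2)\}$. On $G$ we have $f\ge0.4x_3$ and $\|x\|\le1.1x_3$, so $G\cap C=\{0\}$. Define
$$s(x)=\begin{cases}-(1,6,5),&x\in G,\ x_1>0,\\-(4,-3,-4),&x\in G,\ x_2>0,\\x,&\text{otherwise.}\end{cases}$$
Each of the two constant vectors has inner product at least $1$ with both $g_1$ and $g_2$. Since $G$ is closed, $s$ is $(0,0)$-SPSP.

For every $\alpha>0$ and $k\ge60$, two iterations give
$$\alpha(4,0,k)\xrightarrow{\text{step}}\alpha(5,6,k+5)\xrightarrow{\mathbf P_\Xi}\alpha(0,6,k+5)\xrightarrow{\text{step}}\alpha(4,3,k+1)\xrightarrow{\mathbf P_\Xi}\alpha(4,0,k+1).$$
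Both projections are unique, and all the iterates lie in $G$. Thus, for every gain, the trajectory from $\alpha(4,0,60)$ tends to infinity.

**Setting 3.** Let $f(x)=x_3-|x_1|$. For integers $j\ge1$ and $k\ge0$, put $a_j=100^{-j}$ and
$$y_{j,k}=(0,0,1)+a_j\big((-1)^k,\,3k,\,k+10\big),\qquad R_{j,k}=y_{j,k}+\mathbb R_+\big((-1)^k,0,-1\big).$$
Let $\Xi$ be the closure of $C\cup\bigcup_{j,k}R_{j,k}$.

Test (T1) applies on $C$. Any other point $x\in\Xi$ is a limit of points on rays whose index $k$ has a fixed parity. For the corresponding sign, $\pm x_1\ge0$ and $x+\mathbb R_+(\pm1,0,-1)\subseteq\Xi$. Since $(\mp1,0,1)\in\partial f(x)$, test (T2) applies. So there are no traps.

The function $\zeta=f-\|\cdot\|/4$ is $2$-Lipschitz. We have $f(y_{j,k})=1+a_j(k+9)$ and $\|y_{j,k}\|\le1+a_j(4k+11)$, so $\zeta(y_{j,k})\ge3/4$. Put
$$v=(0,3,-1),\qquad\psi=\min\{1,\max\{0,2\zeta\}\},\qquad s(x)=-\psi(x)v+(1-\psi(x))x.$$
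The field $s$ is continuous. It is $(0,0)$-SPSP, because $\psi=0$ on $C$ and $g^Tv=-1$ for all subgradients $g$ at points outside $C$. Also $s(y_{j,k})=-v$.

Let $z=y_{j,k}+a_jv$. The vector $z-y_{j,k+1}=2a_j((-1)^k,0,-1)$ is orthogonal to the direction of $R_{j,k+1}$. Hence $y_{j,k+1}$ is the point of that ray nearest to $z$, at distance $\sqrt8\,a_j$. All the other pieces of $\Xi$ are at distance at least $3a_j$ from $z$:

- On the other rays with index $j$, the second coordinate differs from that of $z$ by at least $3a_j$.
- The $\frac32$-Lipschitz function $x_3+|x_1|-x_2/3$ equals $1+9a_j$ at $z$, and equals $1+11a_i$ on every ray with index $i$. For $i\ne j$ these values differ by at least $8a_j$.
- Finally, $d_C(z)\ge3/8-\sqrt8\,a_j>3a_j$.

Therefore $\mathbf P_\Xi[z]=\{y_{j,k+1}\}$. With gain $a_j$, the trajectory from $y_{j,0}$ tends to infinity. The initial points $y_{j,0}$ are bounded and $a_j\to0$, so SPAS fails at every level. □

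**Remark 5.1.** For the pair $(V,\Xi)$ of setting 2, regime (R3) shows that every *continuous* $(0,0)$-SPSP field gives SPAS at level $0$. This cannot be deduced from stability of the inclusion $\dot x\in-s(x)-\operatorname{co}N(x)$. At $y=(0,0,1)$, the vector $\nu=(1,1,0)$ lies in $\operatorname{co}N(y)$, and $-\nu\in K_0(y)$. Blending $-\nu$ with the field $x\mapsto x$ near $y$ gives a continuous SPSP field for which $y$ is an equilibrium of that inclusion. ◊

## 6. Conclusions

Under (R1), (R2) or (R3), the worst-case level reached by projected SPSP methods is the critical level $\ell^*$. Fixed points of smooth fields already approach this level. This removes the restrictions that [1] places on the pair $(V,\Xi)$, and it determines when the descent inequality sought there holds. Under the remaining combinations of our regularity classes, the iterates can diverge although no trap exists. A criterion for those cases, which we do not give, would have to account for behavior such as the two-step drift in §5.

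## Appendix A. SPAS at a Prescribed Level

**Definition A.1.** Let $0\le\ell<\infty$. Method (1) is *SPAS at level $\ell$* if, for all $\Lambda>\ell$ and $\delta>0$, there are $\bar\alpha,c>0$ such that every $\bar\alpha$-trajectory of (5) with $y_0\in\Gamma_\Lambda$ satisfies
$$V(y_t)\le\max\{\ell,\ V(y_0)-c\tau_t\}+\delta\qquad\text{for all }t.\qquad◊$$

**Remark A.1.** This property implies that $\mathcal A$ is SPAS in the sense of [1, 2], for feasible initial points. Let $\rho>\max_{\Gamma_\ell}d_{\mathcal A}$. By compactness, $\Gamma_{\ell+2\delta}\subseteq\bar B_\rho(\mathcal A)$ for some $\delta>0$. Use a small constant gain $\alpha$.

Trajectories that start in $\Gamma_\delta$, a neighborhood of $\mathcal A$ in $\Xi$, never leave $\bar B_\rho(\mathcal A)$. This is practical stability. Trajectories that start in $\Gamma_\Lambda$ lie in $\bar B_\rho(\mathcal A)$ for all $t\ge\Lambda/(c\alpha)$. This is semiglobal, practical attractivity. If $\ell=0$, the radius $\rho$ can be arbitrarily small. ◊

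**Remark A.2.** Suppose that $\alpha_t\to0$, $\eta_t\to0$ and $\sum_t\alpha_t=\infty$. Applying Definition A.1 to the tails of a bounded solution of (5) gives $\limsup_tV(y_t)\le\ell$. ◊

## Appendix B. A Technical Lemma on Limit Curves

For $y\in\Xi$, define the compact set
$$F(y)=\{-s-\nu:s\in\bar\Psi(y),\ \nu\in N(y),\ \|\nu\|\le\|s\|\}.$$
Part (a) below is the usual compactness argument [5, 7]. The proof of part (b) follows the method of [10].

**Lemma B.1.** *Let $Q\subseteq\Xi$ be compact, and let $h>0$. For each $j\ge1$, take a finite $(1/j)$-trajectory of duration $T_j\in[h,2h]$ whose points, except possibly the last, lie in $Q$. Let $x_j:[0,2h]\to\mathbb R^n$ interpolate it linearly at the times $\tau_t$ and be constant after $T_j$. Along a subsequence, $T_j\to T$ and $x_j$ converges uniformly to a Lipschitz curve $x$ in $Q$. Moreover:*

*(a) $\dot x\in\operatorname{co}F(x)$ almost everywhere on $[0,T]$.*

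*(b) If $\Xi$ is path-differentiable and $\Psi=\{s(\cdot)\}$ with $s$ continuous, then $\dot x\in F(x)$ almost everywhere on $[0,T]$.*

*Proof.* By (3), the curves $x_j$ are uniformly Lipschitz and stay within $O(1/j)$ of $Q$. Pass to a subsequence such that $T_j\to T$, $x_j\to x$ uniformly, and $\dot x_j\rightharpoonup\dot x$ in $L^2$. The curve $x$ lies in $Q$ and is constant after $T$.

(a) Fix $\tau<T$ outside the countable set of grid times. Both endpoints of the step of $x_j$ containing $\tau$ converge to $x(\tau)$. By (3), and because $\bar\Psi$ and $N$ have closed graphs, every cluster point of the bounded sequence $\dot x_j(\tau)$ lies in $F(x(\tau))$. So the distance from $\dot x_j(\tau)$ to $F(x(\tau))$ tends to zero. By Mazur's lemma, suitable convex combinations of the tails of $(\dot x_j)$ converge almost everywhere to $\dot x$. This proves (a).

(b) We show that $\dot x_j\to\dot x$ strongly in $L^2$. Consider one step $y+\alpha u\in\mathbf P_\Xi[y+\alpha v]$. For $\theta>0$, set
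$$e(\theta)=\min_{p\in\Xi}\Big\{\frac{\|p-y\|^2}{2\theta}-v^T(p-y)\Big\}=\frac{d_\Xi(y+\theta v)^2}{2\theta}-\frac\theta2\|v\|^2.$$
The function $e$ is locally Lipschitz on $(0,\infty)$, and $|e(\theta)|\le\theta\|v\|^2/2$. Choose a minimizer $y+\theta u_\theta\in\mathbf P_\Xi[y+\theta v]$. By (3), $\|u_\theta\|\le2\|v\|$.

Freezing this minimizer in the definition of $e$ gives a smooth upper bound for $e$ that is exact at $\theta$. Hence $e'(\theta)=-\frac12\|u_\theta\|^2$ wherever $e'$ exists. Integrating, we obtain De Giorgi's identity
$$\alpha\big(2v^Tu-\|u\|^2\big)=-2e(\alpha)=\int_0^\alpha\|u_\theta\|^2\,d\theta.\tag{11}$$

On the step $(\tau_t,\tau_{t+1})$ of the $j$th trajectory, define $v_j(\tau)=-(s(y_t)+\eta_t)$ and $\beta_j(\tau)=\|u_{\tau-\tau_t}\|^2$. Set both to zero after $T_j$. The function $\beta_j$ is measurable, because on each step it agrees almost everywhere with a translate of $-2e'$. Summing (11) over the steps gives
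$$\int_0^{2h}\|\dot x_j\|^2=2\int_0^{2h}v_j^T\dot x_j-\int_0^{2h}\beta_j.\tag{12}$$
By continuity of $s$ and bounded convergence, $v_j\to\bar v:=-s(x)\mathbf 1_{[0,T]}$ in $L^2$.

At almost every $\tau<T$ we have $\dot x\perp N(x)$. So every $u\in\operatorname{co}F(x)$ satisfies $u^T\dot x=\bar v^T\dot x$. By (a) we may take $u=\dot x$, which gives $\bar v^T\dot x=\|\dot x\|^2$. The Cauchy–Schwarz inequality then yields
$$\|u\|\ge\|\dot x\|\qquad\text{for all }u\in F(x).$$

The vector $u_{\tau-\tau_t}$ is the velocity of a step of (5) with a smaller gain. As in (a), its cluster points as $j\to\infty$ lie in $F(x(\tau))$. Thus $\liminf_j\beta_j\ge\|\dot x\|^2$ almost everywhere. Fatou's lemma and (12) now give
$$\limsup_j\int_0^{2h}\|\dot x_j\|^2\le2\int_0^{2h}\bar v^T\dot x-\int_0^{2h}\|\dot x\|^2=\int_0^{2h}\|\dot x\|^2.$$
Together with weak convergence, this proves strong convergence. Along a further subsequence, $\dot x_j\to\dot x$ almost everywhere. At almost every $\tau<T$, the vector $\dot x(\tau)$ is therefore a cluster point of $\dot x_j(\tau)$, and so it lies in $F(x(\tau))$. □

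## References

[1] K. Kvaternik, A semiglobal, practical, strict pseudogradient property for iterative methods, arXiv:1703.04507, 2017.

[2] K. Kvaternik, A characterization of semiglobal, practical, asymptotic stability for gain-parametrized systems, arXiv:1905.08163, 2019.

[3] B. T. Polyak, *Introduction to Optimization*, Optimization Software, 1987.

[4] A. R. Teel, Lyapunov methods in nonsmooth optimization, Part I, *Proc. 39th IEEE Conference on Decision and Control*, 2000.

[5] M. Benaïm, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, *SIAM J. Control Optim.* 44 (2005).

[6] C. Josz, Lyapunov stability of the Euler method, arXiv:2509.11415, 2025.

[7] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Stochastic subgradient method converges on tame functions, *Found. Comput. Math.* 20 (2020).

[8] A. Hauswirth, S. Bolognani, F. Dörfler, Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization, arXiv:1809.04831, 2018.

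[9] J. G. Garrido, M. Lioi, E. Vilches, Inexact catching-up algorithm for Moreau's sweeping processes, arXiv:2501.04781, 2025.

[10] R. Rossi, G. Savaré, Gradient flows of non convex functionals in Hilbert spaces and applications, *ESAIM Control Optim. Calc. Var.* 12 (2006), 564–614.

[11] M. Bivas, N. Ribarska, Projection process with definable right-hand side, arXiv:1711.03315, 2017.

[12] D. P. Bertsekas, Projected Newton methods for optimization problems with simple constraints, *SIAM J. Control Optim.* 20 (1982).

[13] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[14] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

[15] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[16] J. Bolte, E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, *Math. Program.* 188 (2021).

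[17] A. Daniilidis, P. Georgiev, Approximate convexity and submonotonicity, *J. Math. Anal. Appl.* 291 (2004).

[18] R. T. Rockafellar, Favorable classes of Lipschitz continuous functions in subgradient optimization, in *Progress in Nondifferentiable Optimization*, IIASA, 1982.
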